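# A two-thirds law for lasso and fused lasso classifiers with Gaussian features

Claude

*Autonomous unpublished manuscript*

**Summary.** The fused lasso can be fitted to two-class data by least squares or with the hinge loss. We determine how this choice affects the rate of convergence when the features are Gaussian and the label depends on one linear combination of them, with a small noise level $\sigma$. For any norm penalty of Gaussian complexity $\delta$, suitably tuned hinge and logistic fits estimate the true direction with error $O\{(\delta/N)^{2/3}+(\sigma\delta/N)^{1/2}\}$. For independent features and $k$ well-separated blocks of similar length, the fused lasso has $\delta=O(k\log p)$. The exponent $2/3$ is sharp. For independent features, sufficiently large $p$ and a class of block signals with unequal heights, no choice of tuning parameters improves on it by more than logarithmic factors, and least squares cannot improve on $1/2$. Lasso-penalized logistic regression is therefore polynomially suboptimal at low noise, even when its model is correct. Convexity is not the obstacle: a convex loss with a logarithmic tail and a single linear programme each attain $O\{\delta/N+(\sigma\delta/N)^{1/2}\}$. For the block signals above, this rate is minimax up to logarithmic factors.

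*Keywords*: Fused lasso; Hinge loss; Lasso; Logistic regression; One-bit compressed sensing; Support vector classifier

## 1. Introduction

We observe $N$ independent pairs $(x_i,y_i)$, with $x_i\in\mathbb R^p$ and $y_i\in\{-1,1\}$, and we want a linear classification rule when $p\gg N$. For ordered features, Tibshirani *et al.* (2005) proposed the fused lasso, whose penalty in Lagrangian form is

$$
P_\lambda(\beta)=\lambda_1\sum_{j=1}^p|\beta_j|+\lambda_2\sum_{j=2}^p|\beta_j-\beta_{j-1}|. \tag{1}
$$

They combined it both with squared error and with the hinge loss. On nearly separable leukaemia data, the two fits selected overlapping but different sets of genes. This raises two questions: is one loss better than the other, and does either make full use of the data?

We answer both for Gaussian features. Table 1 summarizes the noiseless case.

**Table 1.** Test error with the best tuning, up to logarithmic factors, for noiseless labels and the $k$-block signals of Theorem 3, with gaps at least as long as the blocks

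| Method | Error | Source |
|---|---|---|
| Squared error | at least $(k/N)^{1/2}$ | Theorem 3 |
| Hinge or logistic loss | $(k/N)^{2/3}$ | Theorems 1 and 3 |
| Loss with a logarithmic tail | at most $k/N$ | Theorem 1 |
| Normalized linear programme | at most $k/N$ | Theorem 2 |

To our knowledge, the best previous exponent for the first two rows was $1/2$. See Plan and Vershynin (2016) for least squares, and Peng *et al.* (2016) and Genzel and Stollenwerk (2020) for the hinge loss. The maximum $L_1$-margin classifier, which arises as the lasso penalty tends to 0, has exponent $1/3$ (Chinot *et al.*, 2022; Stojanovic *et al.*, 2022). With a ridge penalty and very large $p$, the maximum margin and least squares interpolating fits can coincide (Muthukumar *et al.*, 2021; Ardeshir *et al.*, 2021).

Suppose that the $k$ blocks are known and only their heights are unknown. Then the minimax error is of order $k/N$ without noise (Long, 1995), and $k/N+(\sigma k/N)^{1/2}$, up to logarithms, in the logistic model (Hsu and Mazumdar, 2024). Norm-constrained logistic regression attains such rates in low dimensions (Kuchelmeister and van de Geer, 2024). For unknown sparse signals, the noiseless rate is attained by non-convex iterative methods (Matsumoto and Mazumdar, 2024; Chen and Yuan, 2024). We show that the usual convex methods cannot attain it, and that other convex methods do.

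Section 2 gives the model and bounds the complexity of the fused lasso. Section 3 derives rates for convex losses, and Section 4 treats the linear programme. Section 5 bounds the number of blocks in a solution. This is used in Section 6 to prove the lower bounds.

## 2. The model and its complexity

Let $x_i\sim\mathcal N(0,\Sigma)$ with $\Sigma$ non-singular, and let $\beta^{*\mathrm T}\Sigma\beta^*=1$. The label depends on $x_i$ only through $g_i=x_i^{\mathrm T}\beta^*$, and

$$
\Pr\{y_i\ne\operatorname{sgn}(g_i)\mid g_i\}\le\min\{1/2,\exp(-|g_i|/\sigma)\}. \tag{2}
$$

We interpret $\sigma=0$ as noiseless labels. Logistic regression with coefficient vector $\beta^*/\sigma$ satisfies condition (2).

For a loss $\ell$ and a norm $P$, we study the minimizers $\hat\beta$ of

$$
\sum_{i=1}^N\ell(y_ix_i^{\mathrm T}\beta)+\lambda P(\beta). \tag{3}
$$

Replacing $x_i$ by $\Sigma^{-1/2}x_i$ and $\beta$ by $\Sigma^{1/2}\beta$ turns $P$ into another norm. Theorems 1 and 2 allow any norm, so we take $\Sigma=I$ without loss of generality for those results. Proposition 1 and Theorem 3 assume $\Sigma=I$ in the original co-ordinates.

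Write $\beta=a\beta^*+h$ with $h\perp\beta^*$. Define $\theta(\beta)=\|h\|/a$ if $a>0$, and $\theta(\beta)=\infty$ otherwise. For $a>0$, the rules based on $\beta$ and $\beta^*$ disagree with probability $\pi^{-1}\arctan\theta(\beta)$.

We call $\delta$ a *complexity bound* for $P$ at $\beta^*$ if

$$
\delta\ge\log N,\qquad E\operatorname{dist}\{\xi,\partial P(\beta^*)\}\le\sqrt\delta,\qquad \xi\sim\mathcal N(0,I_p). \tag{4}
$$

This Gaussian distance is standard in the analysis of convex penalties (Amelunxen *et al.*, 2014). For the lasso with $k$ non-zero coefficients and $p\ge N$, the choice $P(\beta)=(2\log p)^{1/2}\|\beta\|_1$ gives $\delta=O(k\log p)$.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. A *block* is a maximal interval on which a vector is constant. The next bound uses a level set argument in the spirit of Zhang and Chatterjee (2023).

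**Proposition 1.** Let $\Sigma=I$ and $p\ge N\ge2$. Suppose that $\beta^*$ has $m$ non-zero entries and that all its blocks, including the zero blocks, have length at least $w$. Put $s=3\{\log(p)/w\}^{1/2}$. Then penalty (1) with $(\lambda_1,\lambda_2)=(s,sw)$ has complexity bound $\delta=C(m/w)\log p$.

*Proof.* Let $v$ be the projection of $\xi$ onto $\partial P(\beta^*)$ and put $d=\xi-v$. Write
$$v_j=s\{\rho_j+w(\chi_{j-1}-\chi_j)\},$$
where $\rho_j$ and $\chi_j$ are subgradients of $|\cdot|$ at $\beta_j^*$ and $\beta^*_{j+1}-\beta^*_j$, and $\chi_0=\chi_p=0$. The projection maximizes $v^{\mathrm T}d$ over $\partial P(\beta^*)$. Hence $\rho_j=\operatorname{sgn}(d_j)$ on zero blocks and $\chi_j=\operatorname{sgn}(d_{j+1}-d_j)$ within blocks, whenever these signs are non-zero.

Suppose that $d_j>0$ and that $j$ lies in block $B$. Let $I$ be the largest interval in $B$ that contains $j$ and on which $d\ge d_j$. Write $\xi(I)=\sum_{i\in I}\xi_i$. Summing $d=\xi-v$ over $I$ gives

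$$
d_j\le 2s\,\mathbf 1(\beta_j^*\ne0)+\{\xi(I)-s|I|-sw(c_-+c_+)\}/|I|.
$$

Here $c_\pm=1$ at an end of $I$ that is interior to $B$, and $c_\pm\ge-1$ otherwise. We bound the last term in three cases.

(a) If both ends are interior, it is at most $U=\max_I\{|\xi(I)|/\sqrt{|I|}-3\sqrt{\log p}\}_+$. A union bound gives $pE(U^2)\le C$.

(b) If exactly one end is interior, it is at most the largest absolute running mean of $\xi$ that starts at an end of $B$ and reaches $j$. If $j$ is the $n$th point from that end, Doob's inequality bounds the second moment by $4/n$.

(c) If $I=B$, it is at most such a running mean plus $2sw/|B|$.

Negative $d_j$ are treated symmetrically. There are at most $3m/w$ blocks, so

$$
E\|d\|^2\le C\{s^2m+1+(m/w)(\log p+s^2w)\}\le C(m/w)\log p.\qquad\square
$$

In particular, $k$ non-zero blocks with lengths in $[w,2w]$, and zero blocks of length at least $w$, give $\delta=O(k\log p)$.

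## 3. Rates for convex losses

### 3.1. Two lemmas

Write $y_ix_i=t_i\beta^*+z_i$, where $t_i=y_ig_i$. The $z_i$ are standard Gaussian on the orthogonal complement of $\beta^*$ and are independent of $t=(t_1,\ldots,t_N)$. The density of $t_i$ is at most 1 everywhere, at least $1/5$ on $[0,1]$ and at most $\exp(-|u|/\sigma)$ at $u<0$.

Put $n_0=\#\{i:t_i\le0\}$ and $T_-=\sum_i(-t_i)_+$. A *segment* is a set $\{i:t_i\in I\}$, where $I$ is a real interval. There are at most $N^2$ non-empty segments.

For $h\perp\beta^*$ define

$$
Q(h)=\max_{v\in\partial P(\beta^*)}v^{\mathrm T}h+3\sqrt\delta\,\|h\|.
$$

By Jensen's inequality and (4), some $v\in\partial P(\beta^*)$ has $\|v\|\le\sqrt\delta$. Every subgradient satisfies $v^{\mathrm T}\beta^*=P(\beta^*)$. Therefore $P(\beta^*)\le\sqrt\delta$ and $Q(h)\ge2\sqrt\delta\|h\|$. Also, for all real $a$,

$$
P(a\beta^*+h)\ge aP(\beta^*)+Q(h)-3\sqrt\delta\,\|h\|. \tag{5}
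$$

**Lemma 1.** The following hold with probability at least $1-C/N$.

(a) Every interval $I$ contains at most $C(N|I|+\log N)$ of the $t_i$. If $I\subset[0,1]$, it contains at least $cN|I|-C\log N$ of them.

(b) $n_0\le C(N\sigma+\log N)$ and $T_-\le C\sigma(N\sigma+\log N)$.

(c) For all segments $A$ and all $h\perp\beta^*$,

$$
\Big|\sum_{i\in A}z_i^{\mathrm T}h\Big|\le C\sqrt{|A|}\,Q(h),\qquad
\sum_{i\in A}(-z_i^{\mathrm T}h)_+\ge\frac{|A|\,\|h\|}3-C\sqrt{|A|}\,Q(h).
$$

*Proof.* For (a), apply Chernoff's bound to all intervals whose end points are quantiles of order $j/N$ of the law of $t_i$. Approximate other intervals by these. Part (b) is trivial if $\sigma=0$. Otherwise it follows from Chernoff's bound, because $\Pr(t_i\le0)\le\sigma$ and $E\exp\{(-t_i)_+/(2\sigma)\}\le1+2\sigma$.

For (c), condition on $t$ and let $K=\{h\perp\beta^*:Q(h)\le1\}$. On $K$ we have $\|h\|\le1/(2\sqrt\delta)$ and
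$$\xi^{\mathrm T}h\le1+\operatorname{dist}\{\xi,\partial P(\beta^*)\}\|h\|.$$
Thus $E\sup_K|\xi^{\mathrm T}h|\le3$. Take $f(u)=u$ or $f(u)=(-u)_+$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$
E\sup_{h\in K}\Big|\sum_{i\in A}\{f(z_i^{\mathrm T}h)-Ef(z_i^{\mathrm T}h)\}\Big|\le12\sqrt{|A|}.
$$

The supremum is a Lipschitz function of the $z_i$, with constant $\sqrt{|A|}/(2\sqrt\delta)$. By Gaussian concentration it exceeds $C\sqrt{|A|}$ with probability at most $e^{-4\delta}\le N^{-4}$. A union bound over segments, homogeneity in $h$ and $E(-z_i^{\mathrm T}h)_+\ge\|h\|/3$ complete the proof. $\square$

**Lemma 2.** On the event of Lemma 1, suppose that $h\perp\beta^*$, $Q(h)\le6\sqrt\delta\|h\|$, $a>0$ and $0\le r\le a/2$. Then

$$
\sum_{i:\,at_i\ge r}(r-at_i-z_i^{\mathrm T}h)_+\ge\|h\|\{cN\min(\|h\|/a,1)-C\delta\}.
$$

*Proof.* Keep only the segment $A=\{i:r/a\le t_i\le r/a+\omega\}$, where $\omega=\min\{\|h\|/(6a),1/2\}$. Each retained term is at least $(-z_i^{\mathrm T}h)_+-\|h\|/6$. By Lemma 1(c), their sum is at least
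$$\|h\|\{|A|/6-C(|A|\delta)^{1/2}\}\ge\|h\|(|A|/12-C\delta).$$
Now apply Lemma 1(a). $\square$

### 3.2. The role of the tail

Let $\ell$ be convex and let $-\psi$ be its right derivative. We assume that

$$
\psi(u)=\nu\{(u,\infty)\},\qquad \nu(\mathbb R)\le1,\qquad \psi(1/2)>0,\qquad\int r_+^{1/2}\,\nu(\mathrm dr)<\infty \tag{6}
$$

for some measure $\nu$. Thus $\ell$ is, up to a constant, a mixture of hinges.

Every such loss is assigned the *index* $q=2$. We may instead assign it an index $q\in[1,2)$ if $\psi(u)\ge cu^{-q}$ for all $u\ge1$. The hinge loss $(1-u)_+$ and the logistic loss $\log(1+e^{-u})$ have index 2. The loss

$$
\ell(u)=(-u)_+-\log(1+u_+) \tag{7}
$$

has index 1. Polynomial tails also occur in distance-weighted discrimination (Marron *et al.*, 2007).

**Theorem 1.** Let $P$ be any norm with complexity bound $\delta$, and let $\ell$ satisfy (6) with index $q$. There are constants $c_0$ and $C_0$, depending only on the loss and its index, with the following property. If $\sigma\le c_0$ then, with probability at least $1-C_0/N$, for every $\varepsilon$ satisfying

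$$
C_0\{(\delta/N)^{q/(2q-1)}+(\sigma\delta/N)^{1/2}\}\le\varepsilon\le c_0, \tag{8}
$$

every minimizer of (3) with $\lambda=N\varepsilon/\sqrt\delta$ has $\theta(\hat\beta)\le C_0\varepsilon$.

The first exponent in (8) is $2/3$ for the hinge and logistic losses, and 1 for loss (7).

*Proof.* Work on the event of Lemma 1, and write $H(a,h)$ for criterion (3). Note that $\lambda\sqrt\delta=N\varepsilon$ and $\varepsilon\ge C_0\delta/N$.

*Step 1: two inequalities.* For $a>0$, Lemma 1 and (6) give

$$
\sum_i\psi(at_i)z_i^{\mathrm T}h=\int\sum_{i:\,at_i<r}z_i^{\mathrm T}h\;\nu(\mathrm dr)\le\tau(a)Q(h),
$$

where $\tau(a)=C(N\sigma+N/a+\delta)^{1/2}$. Suppose that $\lambda\ge2\tau(a)$. Convexity of $\ell$ and (5) then give, for every real $a'$,

$$
H(a',h)-H(a,0)\ge(a-a')\Big\{\sum_it_i\psi(at_i)-\lambda P(\beta^*)\Big\}-3N\varepsilon\|h\|. \tag{9}
$$

The mixture representation also gives
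$$\ell(u+\Delta)-\ell(u)+\psi(u)\Delta\ge\int_{r\le u}(r-u-\Delta)_+\,\nu(\mathrm dr).$$
Keeping this remainder when $a'=a$, we obtain

$$
H(a,h)-H(a,0)\ge\int\sum_{i:\,at_i\ge r}(r-at_i-z_i^{\mathrm T}h)_+\,\nu(\mathrm dr)+\frac\lambda2Q(h)-3N\varepsilon\|h\|. \tag{10}
$$

*Step 2: the direction at a given scale.* Fix $r_0\ge1$ with $\nu([0,r_0])>0$. Suppose that $a\ge2r_0$, $\lambda\ge2\tau(a)$, $h\ne0$ and $H(a,h)\le H(a,0)$. Inequality (10) implies that $Q(h)\le6\sqrt\delta\|h\|$. Applying Lemma 2 for $r\in[0,r_0]$ then gives $\min(\|h\|/a,1)\le C\varepsilon$. For small $c_0$ this means that

$$
\|h\|\le Ca\varepsilon. \tag{11}
$$

*Step 3: the scale.* Put $a_0=c_1/(\sigma+\varepsilon^{1/q})$, where $c_1\le1$ is fixed below. Taking $c_0$ small and $C_0$ large ensures that $4r_0\le a_0\le cN/\log N$. Lemma 1(a) gives

$$
\sum_{i:\,t_i>0}t_i\psi(a_0t_i)\ge cNa_0^{-q}.
$$

To see this, use the points with $a_0t_i\in[1/4,1/2]$ when $q=2$, and those with $t_i\in[1/2,1]$ when $q<2$.

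Now $a_0^{-q}\ge(\sigma^2+\varepsilon)/c_1$, whereas $T_-+\lambda P(\beta^*)\le CN(\sigma^2+\varepsilon)$. For a sufficiently small $c_1$, the expression in braces in (9) is therefore at least $cNa_0^{-q}$ at $a=a_0$.

For all $a\ge a_0/2$ we have $\tau(a)^2\le C\{N(\sigma+\varepsilon^{1/q})+\delta\}$. Condition (8) with large $C_0$ makes this at most $\lambda^2/4$.

Let $(\hat a,\hat h)$ minimize $H$, and suppose that $\hat a<a_0/2$. The line segment from $(a_0,0)$ to $(\hat a,\hat h)$ contains a point $(a_0/2,h')$. By convexity, and by (9) with $h=0$,

$$
H(a_0/2,h')\le H(a_0,0)\le H(a_0/2,0).
$$

Step 2 gives $\|h'\|\le Ca_0\varepsilon$. Substituting $(a_0/2,h')$ in (9) now yields $a_0^{-q}\le C\varepsilon^2$. This contradicts $a_0^{-q}\ge\varepsilon$ when $c_0$ is small. Hence $\hat a\ge a_0/2$, and (11) applies to $(\hat a,\hat h)$. $\square$

An informal account of the exponent may help. At scale $a$, about $N/a$ noiseless cases lie near the margin. A loss with a light tail pushes the scale upwards with force $N/a^2$. A penalty that is strong enough to suppress the noise pushes back with force $(\delta N/a)^{1/2}$. The scale stops growing at $(N/\delta)^{1/3}$, and there the error $\{\delta/(Na)\}^{1/2}$ equals $(\delta/N)^{2/3}$.

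## 4. A normalized linear programme

The scale can instead be fixed by a constraint. Consider the problem

$$
\text{minimize }\sum_i(-y_ix_i^{\mathrm T}\beta)_++\lambda P(\beta)\qquad\text{subject to }\sum_iy_ix_i^{\mathrm T}\beta=N. \tag{12}
$$

For the lasso and the fused lasso this is a linear programme. It differs from the support vector programme by the position of the hinge and by one equality constraint. Its hard-constraint version is

$$
\text{minimize }P(\beta)\qquad\text{subject to }y_ix_i^{\mathrm T}\beta\ge0\text{ for all }i,\quad\sum_iy_ix_i^{\mathrm T}\beta=N. \tag{13}
$$

Plan and Vershynin (2013) introduced programme (13) for the $L_1$-norm. They proved a rate with exponent $1/5$, uniformly over approximately sparse signals. For a fixed, exactly sparse signal, the next result gives exponent 1.

**Theorem 2.** Let $P$ be any norm with complexity bound $\delta$. There are universal constants $c_0$ and $C_0$ such that, if $\sigma\le c_0$, the following holds with probability at least $1-C_0/N$. For every $\varepsilon$ satisfying

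$$
C_0\{\delta/N+(\sigma\delta/N)^{1/2}\}\le\varepsilon\le c_0,
$$

every solution of (12) with $\lambda=N\varepsilon/\sqrt\delta$ has $\theta(\hat\beta)\le C_0\varepsilon$. If $\sigma=0$ and $C_0\delta/N\le c_0$, every solution of (13) has $\theta(\hat\beta)\le C_0^2\delta/N$.

*Proof.* On the event of Lemma 1, the mean $\bar t$ of the $t_i$ is at least $c$. The vector $a_*\beta^*$, with $a_*=1/\bar t$, is feasible for (12). Consider any feasible $a\beta^*+h$ whose criterion is no larger than that of $a_*\beta^*$. The equality constraint and Lemma 1(c) give $|a-a_*|\le CQ(h)/\sqrt N$.

Put $R=\sum_{i:\,t_i\ge0}(-at_i-z_i^{\mathrm T}h)_+$. For cases with $t_i<0$, use $u_+\ge u$. Comparing the two criteria and applying (5), we obtain

$$
0\ge R+\Big\{\lambda-C\sqrt{n_0}-\frac{C(T_-+\lambda\sqrt\delta)}{\sqrt N}\Big\}Q(h)-3N\varepsilon\|h\|.
$$

We have $\lambda\ge C_0\{\sqrt\delta+(N\sigma)^{1/2}\}$, and $\delta/N$ is small. By Lemma 1(b), the expression in braces is at least $\lambda/2$.

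If $h=0$ then $a=a_*>0$ and there is nothing to prove. Otherwise $Q(h)\le6\sqrt\delta\|h\|$ and $R\le3N\varepsilon\|h\|$. Since $R$ is non-increasing in $a$, we may apply Lemma 2 with $r=0$ and with $a$ replaced by $\max(a,\|h\|)$. This gives $\|h\|/\max(a,\|h\|)\le C\varepsilon<1$, so $a>0$ and $\|h\|/a\le C\varepsilon$.

When $\sigma=0$, the vector $a_*\beta^*$ is also feasible for (13). A solution of (13) therefore has criterion (12) no larger than that of $a_*\beta^*$, for every $\lambda$. Take $\varepsilon=C_0\delta/N$. $\square$

## 5. Sparsity of solutions

For the lower bounds we must control the fit at all tuning parameters, including very small ones. Theorem 2 of Tibshirani *et al.* (2005) relates the number of blocks to $N$. We need a refinement in which $N$ is replaced by the number of cases near the margin.

From now on $\Sigma=I$ and $N\le p$, and $p$ exceeds a sufficiently large constant. Let $G$ be an $N\times p$ standard Gaussian matrix, independent of $t$, whose rows project to the $z_i$. For $\alpha\in\mathbb R^N$ put $v(\alpha)=\sum_i\alpha_iy_ix_i$. This vector differs from $G^{\mathrm T}\alpha$ by a multiple of $\beta^*$. For an interval $I$ of features, write $e_I=\mathbf 1_I/\sqrt{|I|}$.

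**Lemma 3.** With probability at least $1-C/N$, the following holds for all $\lambda_1,\lambda_2\ge0$, all $\beta$ and all $\alpha\ne0$ with $v(\alpha)\in\partial P_\lambda(\beta)$. Let $A$ be a segment and $F\subset\{1,\ldots,N\}$. If $\alpha$ is within distance $p^{-10}\|\alpha\|$ of the span of $\mathbf 1_A$ and the co-ordinate vectors indexed by $F$, then $\beta$ has fewer than $7(|F|+1)$ non-zero blocks.

*Proof.* Put $f=|F|$ and $s=7(f+1)$, and suppose that $\beta$ has at least $s$ non-zero blocks. On each such block $I$, the subgradient condition gives

$$
v(\alpha)^{\mathrm T}e_I=\pm\lambda_1|I|^{1/2}+\lambda_2c_I|I|^{-1/2},\qquad c_I\in\{0,\pm1,\pm2\}.
$$

Let $E$ have as its columns the orthonormal vectors $e_I$ for $s$ of these blocks. Then $E^{\mathrm T}G^{\mathrm T}\alpha$ lies in a subspace of dimension at most 3. That subspace is determined by $\beta^*$, the blocks, the signs and the $c_I$. There are at most $(10p^2)^s\le p^{3s}$ such configurations.

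Rescale $\alpha$ to unit length, and condition on $t$. Choose a $p^{-10}$-net of the unit sphere in each span allowed by the lemma. For given $f$, these nets contain at most $p^{13(f+1)}$ points in total. One of them, $\alpha'$, is within $3p^{-10}$ of $\alpha$.

Except with probability $e^{-p/2}$, we have $\|G\|_{\rm op}\le3\sqrt p$. Then $E^{\mathrm T}G^{\mathrm T}\alpha'$ is within $p^{-9}$ of the subspace. For a fixed configuration and net point, this vector is $\mathcal N(0,I_s)$, so the event has probability at most $p^{-9(s-3)}$. The union bound for given $f$ is

$$
p^{13(f+1)+3s-9(s-3)}\le p^{-2(f+1)}.
$$

Summing over $f$ completes the proof. $\square$

## 6. Lower bounds

Fix $\kappa>1$ and $\gamma>0$. Let

$$
\beta^*=\sum_{j=1}^k\eta_je_{I_j},\qquad \sum_j\eta_j^2=1,\qquad\min_j|\eta_j|\ge\frac1{\kappa\sqrt k},\qquad\Big(\sum_j|\eta_j|\Big)^2\le(1-\kappa^{-2})k. \tag{14}
$$

Here the $I_j$ are disjoint intervals of length $w\ge1$, each with a zero coefficient immediately on either side. The last condition says that the absolute heights are not all nearly equal.

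**Theorem 3.** Let $\Sigma=I$, let $\beta^*$ satisfy (14), and let the labels follow the model of Section 2 with any $\sigma\ge0$. There are constants $c_0$ and $C_0$, depending only on $\kappa$ and $\gamma$, with the following property. Suppose that

$$
k\ge C_0,\qquad N\ge\max(kw,\,C_0k\log^3p),\qquad p\ge(wN)^{1+\gamma}.
$$

Then, with probability at least $1-C_0/N$, simultaneously for all non-negative $(\lambda_1,\lambda_2)\ne(0,0)$, every minimizer of $\sum_i\ell(y_ix_i^{\mathrm T}\beta)+P_\lambda(\beta)$ satisfies

$$
\theta(\hat\beta)\ge
\begin{cases}
c_0(k/N)^{1/2}&\text{for squared error},\\
c_0(k/N)^{2/3}(\log p)^{-1/3}&\text{for the hinge loss},\\
c_0(k/N)^{2/3}(\log p)^{-4/3}&\text{for the logistic loss}.
\end{cases}
$$

The result includes the lasso, and it covers cross-validation and every other way of choosing the tuning parameters. It also covers the formulation with bounds $(s_1,s_2)$ whenever a Lagrange multiplier is non-zero.

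*Proof.* Put $L=\log p$ and $e=k^{-1/2}\sum_j\operatorname{sgn}(\eta_j)e_{I_j}$. Let $u$ be the unit vector in the direction of $e-(e^{\mathrm T}\beta^*)\beta^*$. By (14), both $e^{\mathrm T}\beta^*$ and $e^{\mathrm T}u$ are at least $1/\kappa$. The vector $\zeta=Gu$ is standard Gaussian and independent of $t$.

*Step 1: the random events.* With probability at least $1-C/N$, Lemma 1(a), Lemma 3 and the following statements hold.

(i) $\|(Gh)_F\|^2\le C(|F|+s+1)L\|h\|^2$ for every $F$, every $s$ and every $h$ with at most $s$ jumps.

(ii) $\|\zeta\|^2\le2N$, $\|\zeta\|_\infty\le C\sqrt L$ and $|t^{\mathrm T}\zeta|\le C\sqrt{NL}$. Also $|\sum_{i\in A}\zeta_i|\le C\sqrt{|A|L}$ for every segment $A$.

(iii) For every $\alpha$, some interval $I$ of length $w$ outside the support of $\beta^*$ has $|v(\alpha)^{\mathrm T}e_I|\ge c\sqrt L\|\alpha\|$.

Statement (i) follows from the Gaussian operator norm bound and a union bound over $F$ and the jump positions. Statement (ii) follows from Gaussian and $\chi^2$ tail bounds.

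Statement (iii) is a form of a result of Gluskin (1989), and it has a short proof here. Put $\gamma'=\gamma/(1+\gamma)$. There are at least $Np^{\gamma'}/2$ disjoint intervals of the required kind. For a fixed unit vector $\alpha$, the corresponding variables $\alpha^{\mathrm T}Ge_I$ are independent and standard normal. They are all smaller than $(\gamma'L/2)^{1/2}$ in absolute value with probability at most $\exp(-Np^{\gamma'/2}/2)$. Take a union bound over a $1/(3\sqrt p)$-net of size at most $(9\sqrt p)^N$, and use $\|G\|_{\rm op}\le3\sqrt p$.

The rest of the proof is deterministic. Write $\hat\beta=a\beta^*+h$, $\theta=\theta(\hat\beta)$ and $\Delta=Gh$. We may assume that

$$
a>0,\qquad\theta\le c_2(k/N)^{1/2}, \tag{15}
$$

since otherwise all three conclusions hold. We shall choose a small constant $c_1$ in step 4, then $c_2$ small, and finally $C_0$ large.

*Step 2: the optimality conditions.* The fitted margins are $m_i=at_i+\Delta_i$. There are $\alpha_i\in-\partial\ell(m_i)$ such that $v=v(\alpha)\in\partial P_\lambda(\hat\beta)$. Put $\Lambda=(\lambda_1w+2\lambda_2)/\sqrt w>0$. For every interval of length $w$ we have $|v^{\mathrm T}e_I|\le P_\lambda(e_I)\le\Lambda$. Thus (iii) gives $\Lambda\ge c\sqrt L\|\alpha\|$.

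Call $I_j$ *good* if all entries of $h$ on $I_j$ and at its two neighbours are smaller than $a/(2\kappa\sqrt{kw})$ in absolute value. On a good interval, $\hat\beta$ has the correct sign and both end jumps have the correct signs. Hence $v^{\mathrm T}e_{I_j}=\Lambda\operatorname{sgn}(\eta_j)$.

At most $8\kappa^2kw\theta^2\le8\kappa^2c_2^2k$ intervals are not good. For small $c_2$, the projection of $v$ onto the span of the $e_{I_j}$ is therefore within $\Lambda\sqrt k/(2\kappa)$ of $\Lambda\sqrt k\,e$. Taking inner products with $\beta^*$ and $u$ shows that $\alpha\ne0$ and

$$
\alpha^{\mathrm T}t\ge c\sqrt{kL}\,\|\alpha\|,\qquad\alpha^{\mathrm T}\zeta\ge c\sqrt{kL}\,\|\alpha\|. \tag{16}
$$

Lemma 3 with $F=\{1,\ldots,N\}$ shows that $h$ has at most $CN$ jumps. By (i) and (15),

$$
\|\Delta\|\le Ca\theta\sqrt{NL}\le Cc_2a\sqrt{kL}. \tag{17}
$$

*Step 3: squared error.* Take $\ell(m)=(1-m)^2/2$, so that $\alpha=\mathbf 1-at-\Delta$. Lemma 1(a) gives $\|\mathbf 1-at\|\ge c(1+a)\sqrt N$. For this, use the $t_i$ in $[0,1/4]$ if $a\le2$, and those in $[3/4,1]$ otherwise. By (17), the same bound holds for $\|\alpha\|$ with a smaller constant. Now (16), (ii) and (17) imply that

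$$
c(1+a)\sqrt{NkL}\le\alpha^{\mathrm T}\zeta\le C(1+a)\sqrt{NL}+Cc_2a\sqrt{NkL}.
$$

This is impossible for small $c_2$ and large $k$. So (15) fails, which proves the first bound.

*Step 4: the scale is limited.* From here the loss is hinge or logistic. Put $t_0=c_1(kL/N)^{1/3}$ and suppose that $at_0\ge8$. We split the positive terms of $\alpha^{\mathrm T}t$ into three groups.

The cases with $0<t_i\le2t_0$ contribute at most $C(Nt_0^3)^{1/2}\|\alpha\|$, by Lemma 1(a) and the Cauchy–Schwarz inequality.

The remaining cases with $|\Delta_i|>at_i/2$ contribute at most $2\|\alpha\|\|\Delta\|/a\le Cc_2\sqrt{kL}\|\alpha\|$.

All other cases have $m_i\ge at_i/2>8$, so they contribute nothing for the hinge loss. For the logistic loss, $r^3\psi(r)$ decreases for $r\ge4$. Their contribution is therefore at most

$$
\psi(at_0/2)\,t_0^3\sum_{i:\,t_i>2t_0}t_i^{-2}\le C\psi(at_0/2)Nt_0^2.
$$

At least $cNt_0$ cases have $t_i\in[0,t_0/4]$. By (17), at most $Cc_2^2c_1^{-3}Nt_0$ of these have $|\Delta_i|>at_0/4$. For $c_2$ small relative to $c_1$, it follows that $\|\alpha\|\ge c\psi(at_0/2)(Nt_0)^{1/2}$. The third group thus also contributes at most $C(Nt_0^3)^{1/2}\|\alpha\|$.

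Altogether, $\alpha^{\mathrm T}t\le C(c_1^{3/2}+c_2)\sqrt{kL}\|\alpha\|$. For small $c_1$ and $c_2$, this contradicts (16). Consequently

$$
\bar a:=\max(a,1)\le C\{N/(kL)\}^{1/3}. \tag{18}
$$

*Step 5: the weights must move.* Put $\alpha_i^0=\psi(at_i)$. By (17) and (18), at most $Cc_2^2N/\bar a$ cases have $|\Delta_i|>1/4$. Every other case with $t_i\le1/(4\bar a)$ has $\alpha_i\ge\psi(1/2)$. Hence $\|\alpha\|^2\ge c(n_0+N/\bar a)$.

Next write $\alpha^0_i=\int\mathbf 1(at_i<r)\,\nu(\mathrm dr)$. Statement (ii) and Lemma 1(a) give

$$
|\zeta^{\mathrm T}\alpha^0|\le C\{L(n_0+N/\bar a)\}^{1/2}\le C\sqrt L\|\alpha\|.
$$

For large $k$, inequality (16) therefore implies that $\zeta^{\mathrm T}(\alpha-\alpha^0)\ge c\sqrt{kL}\|\alpha\|$. Using $\|\zeta\|_\infty\le C\sqrt L$ and (18), we conclude that

$$
\|\alpha-\alpha^0\|_1\ge c(kN/\bar a)^{1/2}\ge c\,k^{2/3}N^{1/3}L^{1/6}. \tag{19}
$$

*Step 6: hinge loss.* Let $F=\{i:|1-at_i|\le|\Delta_i|\}$ and $f=|F|$. Outside $F$, we have $\alpha_i=\alpha_i^0=\mathbf 1(t_i<1/a)$. Thus $f\ge\|\alpha-\alpha^0\|_1$. By (19) and $N\ge C_0kL^3$, the number $f$ exceeds any prescribed constant multiple of $k+L$ when $C_0$ is large.

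Lemma 3 now shows that $h$ has at most $Cf$ jumps. So (i) gives $\|\Delta_F\|^2\le CfLa^2\theta^2$. By Lemma 1(a), at least half of the cases in $F$ have $|t_i-1/a|\ge cf/N$. Hence $\|\Delta_F\|^2\ge cf(af/N)^2$.

Together these give $f\le CN\theta\sqrt L$. Comparison with (19) proves the second bound.

*Step 7: logistic loss.* Let $F$ consist of the cases with $a|t_i|\le30L$ or $|\Delta_i|>15L$. Lemma 1(a), (17) and (18) give $|F|\le\bar f:=CNL/\bar a$.

Outside $F$, both $at_i$ and $m_i$ have the sign of $t_i$ and are at least $15L$ in absolute value. For these cases,

$$
|\alpha_i-\mathbf 1(t_i<0)|\le p^{-15},\qquad|\alpha_i-\alpha_i^0|\le p^{-15}|\Delta_i|.
$$

Since $\|\alpha\|\ge c$, Lemma 3 applies, and $h$ has at most $C\bar f$ jumps. Using $|\psi'|\le1$, (i) and (17), we obtain

$$
\|\alpha-\alpha^0\|_1\le\bar f^{1/2}\|\Delta_F\|+p^{-15}\sqrt N\|\Delta\|\le Ca\theta\bar f\sqrt L\le CN\theta L^{3/2}.
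$$

Comparison with (19) proves the third bound. $\square$

## 7. Discussion

Take a signal that satisfies both Theorem 3 and Proposition 1, and let $\sigma$ be small. Up to logarithmic factors, the tuned hinge and logistic fits attain the minimax rate when $\sigma\ge(k/N)^{1/3}$. Below that noise level their error stays at $(k/N)^{2/3}$, whereas loss (7) and programme (12) continue to improve, down to $k/N$. Least squares cannot go below $(k/N)^{1/2}$ at any noise level. In the nearly separable regime the hinge loss is thus polynomially better than squared error, and it is still polynomially short of what a linear programme can achieve.

The results have several limits. They assume Gaussian features, no intercept and a fixed signal. The upper bounds allow any non-singular covariance and any norm, but the lower bounds are for independent features and penalty (1). A logarithmic gap remains between Theorems 1 and 3, and for indices $1<q<2$ we have proved only an upper bound. Finally, the recommended value of $\lambda$ depends on $\delta$ and $\sigma$, although programme (13) needs no such choice when the labels are noiseless.
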